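# The Price of Independence in Partitioned Gaussian Process Models: A Boundary-Length Law for Planar Matérn Fields

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Partitioned Gaussian process models describe a nonstationary field by independent stationary fields on unknown subregions. We study what they learn from one realization when the local covariance in fact varies smoothly. We assume a regular design in the unit square, Matérn components of known smoothness, and a true field that is a smoothly deformed and rescaled Matérn field. The nugget is either zero, or known with partitions drawn at the resolution it permits. Let $N$ be the number of resolved cells. We prove that the Kullback–Leibler divergence from the truth to any contiguous partitioned model is, up to constants and an additive $\log N$, a Mumford–Shah energy in which a unit of boundary length costs $\sqrt N$. A single event separates the truth from all partitions at this exponent, which yields a posterior oracle inequality with no entropy condition. Now fix a truth with a nonconstant microergodic parameter. For priors that give enough mass to coarse partitions, including random spanning tree priors on the grid, the posterior error for this parameter has exact order $N^{-1/6}$ and the posterior boundary length has exact order $N^{1/6}$. No prior brings the excess cumulative log loss below order $N^{2/3}$. With a spanning tree prior on coarser knots, partitioning the driving noise instead of the field improves the error to $O\{(\log N/N)^{1/4}\}$ and the loss to $O\{(N\log N)^{1/2}\}$.

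**KEYWORDS:** Area law; Bayesian posterior concentration; Infill asymptotics; Locally stationary models; Random spanning trees

## 1. Introduction

A standard way to build a nonstationary Gaussian process (GP) is to split the domain and place an independent stationary GP on each piece. The pieces may be Voronoi cells (Kim, Mallick, and Holmes 2005) or leaves of a binary tree (Gramacy and Lee 2008). The soft partitioned GP (SPGP) of Luo, Sang, and Mallick (2023) uses random spanning trees to allow arbitrary contiguous shapes, and randomizes memberships near boundaries. Its authors ask how many subregions are needed, how to find them, and how to reconcile the local models where they meet. In applications the true covariance is seldom exactly piecewise stationary. The hope is that a flexible partition, averaged over its posterior, will also track gradual change.

Existing theory does not say whether it does. Luo, Sang, and Mallick (2023) study the conditional density of one response under a fixed piecewise smooth mean, assuming a bound on the number of partitions. Their results do not concern the partition or the covariance parameters. Huang and Sang (2025) prove partition consistency for conditionally independent responses. Infill theory for likelihoods and posteriors mainly treats stationary fields (Zhang 2004; Li, Sun, and Zhu 2022; Castruccio 2026). Anderes and Stein (2011) and Tzeng, Chen, and Huang (2022) give methods for local estimation and segmentation. Closest in spirit is Stein (2014), who used Kullback–Leibler (KL) divergence to compare low rank approximations with fixed independent blocks.

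We answer the question for smoothly nonstationary planar Matérn fields, observed on a regular design with known smoothness and nugget. Independence across a boundary implies that the field jumps there. A continuous realization contradicts this along the whole boundary, so the likelihood charges for boundary length. Theorem 1 identifies the order of this charge for every contiguous partition, however irregular. Theorem 2 shows that the posterior minimizes the resulting energy, up to a constant factor and the prior cost.

Theorem 3 gives the statistical consequences. With $N$ resolved cells, the usual balance of bias and variance suggests an error near $N^{-1/4}$ for a piecewise constant fit. If the prior gives enough mass to coarse partitions, the actual order is $N^{-1/6}$. This holds at every fixed truth in our class whose microergodic parameter is nonconstant. Smooth variation of amplitude $o(N^{-1/4})$ is missed, although much smaller variation is detectable. A related lower bound on predictive loss holds for all priors, so model averaging cannot remove the effect. Theorem 4 shows that independence is the cause: one and the same prior does polynomially better once the pieces are allowed to be dependent.

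Several tools come from elsewhere. Bounds on mutual information by boundary size are called area laws in physics (Cramer et al. 2006; Wolf et al. 2008). Our version allows any Matérn smoothness and is uniform as the grid is refined. Its proof uses the finite range decomposition of Bauerschmidt (2013). The lower bound uses maximin ordering and its conditional variances (Guinness 2018; Schäfer, Sullivan, and Owhadi 2021), together with quadratic variations (Anderes 2010). The passage from tests to posteriors follows Ghosal, Ghosh, and van der Vaart (2000).

Section 2 gives the model and the main results, Section 3 treats the dependent variant, and Section 4 discusses the scope. Full proofs are in the supplementary materials below.

## 2. Partitioned Gaussian Process Models

### 2.1. Notations

Divide $\mathcal D=[0,1]^2$ into $N$ square *cells* of side $h=N^{-1/2}$, and identify them with the set $\mathcal X$ of their centers. The *grid graph* joins cells that share a side. Cell $x$ contains $q$ sites $x+hu_1,\dots,x+hu_q$, where the distinct offsets $u_l\in[-1/2,1/2)^2$ are common to all cells. At the $n=qN$ sites we observe
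$$y(s)=w(s)+\tau\varepsilon(s),$$
with independent standard normal errors. The nugget $\tau^2$ and the smoothness $\nu>0$ are known. Put $\alpha=\nu+1$.

A partition $\pi=\{S_1,\dots,S_k\}$ of $\mathcal X$ is *contiguous* if each cluster is connected in the grid graph. Let $\operatorname{cut}(\pi)$ count the grid edges between different clusters. Then $\operatorname{len}(\pi)=h\operatorname{cut}(\pi)$ is the total boundary length.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and for cardinality. Positive constants $c,C$ may change between lines. They depend only on the fixed quantities in the model and the assumptions. The relation $a\asymp b$ means $cb\le a\le Cb$. All statements are for sufficiently large $N$.

### 2.2. A Partitioned Gaussian Process

The local models are the geometrically anisotropic Matérn fields, with covariance $\int e^{i\xi\cdot(s-s')}f_\theta(\xi)\,d\xi$, where
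$$f_\theta(\xi)=(\kappa^2+\xi^{\mathsf T}M\xi)^{-\alpha},\qquad \theta=(M,\kappa)\in\Theta=\mathcal M\times[\Lambda^{-1},\Lambda].$$
Here $\Lambda>1$ is fixed, and $\mathcal M$ is the set of symmetric $2\times2$ matrices with eigenvalues in $[\Lambda^{-1},\Lambda]$. The matrix $M$ is the microergodic parameter. For isotropic fields it is equivalent to the variance divided by the $2\nu$th power of the range.

Given $\pi$ and $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$, let $w$ be a centered GP with spectral density $f_{\theta_j}$ on the sites of $S_j$, independently over $j$. Denote the law of the data by $P_{\pi,\boldsymbol\theta}$, and set $M(x)=M_j$ for $x\in S_j$. A prior $\Pi$ on $(\pi,\boldsymbol\theta)$ gives the marginal law $P_\Pi=\int P_{\pi,\boldsymbol\theta}\,d\Pi$.

### 2.3. Partition Priors

The prior may depend on $N$ and may charge noncontiguous partitions. When $q=1$, this covers the soft assignment of SPGP with any knots and any number of neighbors, since that scheme is a prior on partitions of the sites.

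Our main example is the random spanning tree (RST) prior of Luo, Sang, and Mallick (2023). One takes the minimum spanning tree of a graph under independent uniform edge weights. One then draws $k\le\bar k$ with probabilities proportional to $\rho^k$, for a fixed $\rho\in(0,1]$, and deletes $k-1$ uniformly chosen tree edges.

### 2.4. Theoretical Properties

We begin with the design and the true process.

*Assumption SD.* Either (a) $q=1$ and $\tau=0$, or (b) $\tau^2\asymp qh^{2\nu}$.

In case (a), $N=n$ and every partition of the sites is allowed. In case (b), $h$ is the scale at which the noise in a cell average matches the local fluctuation of the field. A fixed nugget corresponds to $N\asymp n^{1/(\nu+1)}$.

*Assumption T1.* The true field is $w(s)=\sigma(s)Z\{F(s)\}$, where $Z$ is a centered GP with spectral density $(1+|\xi|^2)^{-\alpha}$, $F$ is a diffeomorphism of $\mathbb R^2$, and $\sigma>0$. The functions $\sigma$, $1/\sigma$, $DF$ and $(DF)^{-1}$ and each of their derivatives are bounded, uniformly in $N$. The local microergodic parameter
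$$M_0(s)=\{|\det DF(s)|/\sigma^2(s)\}^{1/\alpha}\{DF(s)^{\mathsf T}DF(s)\}^{-1}$$
takes values in $\mathcal M$.

This is the deformation model of Sampson and Guttorp (1992) with a varying variance. Let $P_0$ be the true law of the data. Define the error and the *energy* by
$$\operatorname{err}^2=\frac1N\sum_{x\in\mathcal X}|M(x)-M_0(x)|^2,\qquad \mathcal E(\pi,\boldsymbol\theta)=N\operatorname{err}^2+\sqrt N\operatorname{len}(\pi)+k\log N. \tag{1}$$
The first two terms form the piecewise constant functional of Mumford and Shah (1989).

**Theorem 1 (Boundary-length law).** Suppose that Assumptions SD and T1 hold.

(a) There are events $A_N$ with $P_0(A_N)\to1$ such that, for every partition $\pi$ and every $\boldsymbol\theta$,
$$P_{\pi,\boldsymbol\theta}(A_N)\le N^C\exp\{-c\,\mathcal E(\pi,\boldsymbol\theta)\}.$$

(b) For every contiguous $\pi$ and every $\boldsymbol\theta$, $\operatorname{KL}(P_0\|P_{\pi,\boldsymbol\theta})\le C\,\mathcal E(\pi,\boldsymbol\theta)$.

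Any law $Q$ satisfies $\operatorname{KL}(P_0\|Q)\ge-P_0(A_N)\log Q(A_N)-\log2$. Therefore
$$\operatorname{KL}(P_0\|P_{\pi,\boldsymbol\theta})+\log N\asymp\mathcal E(\pi,\boldsymbol\theta)$$
uniformly over contiguous partitions. Because $A_N$ does not depend on $(\pi,\boldsymbol\theta)$, we also get, for every prior,
$$\operatorname{KL}(P_0\|P_\Pi)\ge c\min\mathcal E-C\log N. \tag{2}$$
By the chain rule, the left side of (2) is the expected excess log loss of posterior prediction, accumulated as the observations are revealed one by one.

We say that a statement holds *with high posterior probability* if its posterior probability tends to one in $P_0$-probability.

*Assumption P1.* Given $\pi$, the prior density of $\boldsymbol\theta$ is at least $c^k$ on $\Theta^k$.

**Theorem 2 (Posterior oracle inequality).** Under Assumptions SD, T1 and P1, with high posterior probability,
$$\mathcal E(\pi,\boldsymbol\theta)\le CR_N,\qquad R_N=\min_{\pi'\text{ contiguous},\ \boldsymbol\theta'}\{\mathcal E(\pi',\boldsymbol\theta')-\log\Pi(\pi')\}.$$

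Neither the number of clusters nor the number of partitions in the support of the prior is restricted. For exact rates, we quantify the nonstationarity and require that coarse partitions be available.

*Assumption T2.* For some $\delta=\delta_N\in(0,1]$, the function $M_0$ is $C\delta$-Lipschitz on $\mathcal D$. On some fixed square in $\mathcal D$, one partial derivative of one entry of $M_0$ is at least $c\delta$ in absolute value.

Every fixed truth for which $M_0$ is nonconstant on $\mathcal D$ satisfies this with $\delta=1$.

*Assumption P2.* For each integer $1\le m\le2N^{1/6}$, there is a partition $\pi_m$ into an $m\times m$ array of rectangles with sides at most $C/m$ such that $-\log\Pi(\pi_m)\le C\{(m-1)\sqrt N+\log N\}$.

It suffices that $\Pi(\pi_m)\ge N^{-Cm^2}$. This holds for binary tree priors with polynomially decaying split probabilities and uniformly chosen splits. Spanning trees need a separate argument.

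**Proposition 1.** The RST prior with $4N^{1/3}\le\bar k\le N$, on the grid graph or on a triangulation obtained by adding diagonals, satisfies Assumption P2.

This includes the choice $\bar k\asymp(N\log N)^{1/2}$ recommended for SPGP.

**Theorem 3 (Exact rates).** Suppose that Assumptions SD, T1, T2, P1 and P2 hold, and put $m_N=\delta^{2/3}N^{1/6}$.

(a) If $\delta N^{1/4}\to\infty$, then with high posterior probability
$$\operatorname{err}\asymp\delta^{1/3}N^{-1/6},\qquad \operatorname{len}(\pi)\asymp m_N,\qquad k\ge cm_N,$$
and, for each $\eta\in(0,1)$, at most $Cm_N^2/\eta^2$ clusters contain all but $\eta N$ cells. Moreover, $\operatorname{KL}(P_0\|P_\Pi)\asymp(N\delta)^{2/3}$. The lower bound on this divergence holds for every prior, without P1 or P2.

(b) If $\delta N^{1/4}\to0$ and $N\delta^2\ge\log N$, then with high posterior probability $\operatorname{err}\asymp\delta$, $\operatorname{len}(\pi)\le C\delta^2\sqrt N=o(1)$, and one cluster contains all but $o(N)$ cells.

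For a fixed truth, the error has order $n^{-1/6}$ without a nugget and $n^{-1/(6\nu+6)}$ with a fixed nugget. The posterior draws boundaries of diverging total length through a field that has no discontinuity.

In part (b), the error has the same order as that of a stationary fit. Yet if $N\delta^2/\log N\to\infty$, Theorem 1(a) with $k=1$ shows that the data distinguish $P_0$ from every stationary model in $\Theta$.

## 3. A Partitioned Process with Dependent Clusters

To isolate the role of independence, we compare two likelihoods under one prior.

Let $m_*=\lfloor(N/\log N)^{1/4}\rfloor$, and divide $\mathcal D^+=[-1,2]^2$ into half-open square *tiles* of side $1/m_*$. Let $\Pi_*$ be the RST prior on the grid graph of the tiles, with $\bar k=9m_*^2$ and independent uniform $\theta_j\in\Theta$. Each cell takes the label of the tile containing its center. Write $\theta(u)$ for the parameter at $u$, with $\theta(u)=(I,1)$ outside $\mathcal D^+$.

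Let $G_\theta$ be the kernel with Fourier transform proportional to $f_\theta^{1/2}$, scaled so that its convolution with white noise $W$ has spectral density $f_\theta$. The dependent model is
$$w(s)=\int G_{\theta(u)}(s-u)\,dW(u)+Z'(s), \tag{3}$$
where $Z'$ is an independent centered GP with spectral density $(1+|\xi|^2)^{-\alpha-1}$. This is a process convolution in the tradition of Higdon (1998). The partition now divides the noise, whose effect crosses boundaries. The smoother term $Z'$ keeps the covariance nondegenerate at low frequencies.

**Theorem 4 (Restoring dependence).** Under Assumptions SD and T1, model (3) with prior $\Pi_*$ satisfies $\operatorname{err}\le C(\log N/N)^{1/4}$ with high posterior probability. The KL divergence from $P_0$ to its marginal law is at most $C(N\log N)^{1/2}$. The same prior satisfies Assumptions P1 and P2, so Theorem 3 applies to it when the clusters are independent.

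## 4. Conclusions and Discussion

In our setting, independence between subregions imposes a length penalty whose order is set by the sampling resolution. The penalty determines the orders of the posterior boundary length and of the estimation error. Allowing flexible shapes does not improve these orders. A prior that forces a fine partition falls outside Assumption P2, but it remains subject to the predictive bound (2).

The results concern continuous true fields, and do not count against partitioned models at genuine discontinuities. We have not treated irregular designs, unknown smoothness or nugget, or partitions finer than the cells in case (b) of Assumption SD. We do not claim that the rate in Theorem 4 is minimax. The leading constant in Theorem 1, the limiting cluster shapes and the exact order of $k$ remain open.

## Supplementary Materials

### S1. Preliminaries

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For a finite signed measure $\mu$ on $\mathcal D$, let $\hat\mu(\xi)=\int e^{i\xi\cdot s}d\mu(s)$ and
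$$\|\mu\|^2=\int|\hat\mu|^2\langle\xi\rangle^{-2\alpha}d\xi,\qquad \|\mu\|_-^2=\int|\hat\mu|^2\langle\xi\rangle^{-2\alpha-2}d\xi.$$
Let $(\cdot,\cdot)$ be the inner product of $\|\cdot\|$. By duality, $|\int\varphi\,d\mu|\le C\|\varphi\|_{H^\alpha}\|\mu\|$. Splitting the integral at $|\xi|=1/h$ gives
$$\int\min(1,h\langle\xi\rangle)^{2a}\langle\xi\rangle^{-2\beta-2}d\xi\le Ch^{2\beta}\qquad(a>\beta>0). \tag{S1}$$

We use the standard pseudodifferential calculus (Kumano-go 1981, chaps. 2–3; Hörmander 1985, sec. 18.1). A symbol has order $a$ if its derivatives $\partial_s^\beta\partial_\xi^\gamma$ are $O(\langle\xi\rangle^{a-|\gamma|})$ uniformly in $s$. The facts we need are these.

- An operator of order $a$ maps $H^t$ boundedly to $H^{t-a}$.
- Modulo one order lower, composition multiplies symbols and taking adjoints conjugates them.
- A diffeomorphism as in Assumption T1 preserves Sobolev norms up to constants, and transforms symbols by its linearization modulo one order lower.
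- Each of these bounds depends on finitely many derivative bounds.

Let $K_0(\mu,\mu')$ and $K_\theta(\mu,\mu')$ be the covariance of $\int w\,d\mu$ and $\int w\,d\mu'$ under the truth and under the stationary model $\theta$.

**Lemma S1.** Let $\theta=(M,\kappa)\in\Theta$, and let $g_1,g_2,g_3$ be the entries of $M_0(\cdot)-M$. Then
$$K_0(\mu,\mu)\asymp K_\theta(\mu,\mu)\asymp\|\mu\|^2, \tag{S2}$$
$$|(K_0-K_\theta)(\mu,\mu')|\le C\Big(\sum_l\|g_l\mu\|+\|\mu\|_-\Big)\|\mu'\|, \tag{S3}$$
$$\|g_l\mu\|^2\le2(g_l^2\mu,\mu)+C\|\mu\|_-^2. \tag{S4}$$

*Proof.* We have $f_\theta\asymp\langle\xi\rangle^{-2\alpha}$. Also, $K_0(\mu,\mu)$ is the squared norm of the image of $\sigma\mu$ under $F$. This gives (S2).

Normalize symbols so that $K_\theta$ has symbol $f_\theta$. Modulo order $-2\alpha-1$, the symbol of $K_0$ is $\sigma^2|\det DF|^{-1}\langle DF^{-\mathsf T}\xi\rangle^{-2\alpha}$, and hence also $f_{(M_0(s),1)}(\xi)$. Integrate the derivative in $M$ along the segment from $M$ to $M_0(s)$. This represents $K_0-K_\theta$ as $\sum_lg_lB_l+R$, with $B_l$ of order $-2\alpha$ and $R$ of order $-2\alpha-1$. Applying this operator to $\mu'$ and integrating against $\mu$ gives (S3).

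The commutator of $g_l$ with the Fourier multiplier $\langle\xi\rangle^{-2\alpha}$ has order $-2\alpha-1$. So $\|g_l\mu\|^2\le(g_l^2\mu,\mu)+C\|\mu\|_-\|g_l\mu\|$, which implies (S4). ∎

Fix an integer $p>\alpha$, and let $\bar y(x)$ be the average of the data in cell $x$. For $e\in\mathbb Z^2$, define the contrast
$$U_e(x)=h^{-\nu}\sum_{l=0}^p(-1)^l\binom pl\bar y(x+lhe)$$
whenever all these cells exist. Its signal part is $\int w\,d\mu_{x,e}$, where
$$\hat\mu_{x,e}(\xi)=h^{-\nu}e^{i\xi\cdot x}(1-e^{ih\xi\cdot e})^p\psi(h\xi),\qquad \psi(\omega)=q^{-1}\sum_le^{i\omega\cdot u_l}.$$
*Short* contrasts have $e\in\{(1,0),(0,1)\}$. *Long* contrasts have $e\in\{(b,0),(0,b),(b,b)\}$, where the constant integer $b$ is chosen next.

**Lemma S2.** For a sufficiently large $b$, the following hold for short and long contrasts.

(i) $\|\sum_xa_x\mu_{x,e}\|^2\le C\sum_xa_x^2$.

(ii) $\|\mu_{x,e}\|_-\le Ch$. Also $\|g\mu_{x,e}\|\le Ch$ if $g(x)=0$ and $g$ has bounded derivatives up to order $p$ on $\mathcal D$.

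(iii) Under the stationary model $(M,\kappa)$, the variances of the three long contrasts at a cell are $v(M)+O(h)$, where $v:\mathcal M\to\mathbb R^3$ is bounded and $|v(M)-v(M')|\asymp|M-M'|$.

*Proof.* For (i), substitute $\omega=h\xi$. The left side is at most
$$\int\Big|\sum_xa_xe^{i\omega\cdot x/h}\Big|^2|1-e^{i\omega\cdot e}|^{2p}|\omega|^{-2\alpha}d\omega.$$
The first factor is periodic. The periodization of the rest is bounded because $p>\alpha>1$. Parseval's identity gives (i).

For (ii), bound a $p$th difference both by the supremum of the function and by $Ch^p$ times the supremum of its $p$th derivatives. Since $|g|\le Ch$ within distance $Ch$ of $x$,
$$|\hat\mu_{x,e}|\le Ch^{-\nu}\min(1,h\langle\xi\rangle)^p,\qquad |\widehat{g\mu_{x,e}}|\le Ch^{1-\nu}\min(1,h\langle\xi\rangle)^{p-1}.$$
Now apply (S1).

For (iii), the nugget contributes a bounded term that does not depend on $\theta$. The signal contributes
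$$\int|1-e^{i\omega\cdot e}|^{2p}|\psi(\omega)|^2(\kappa^2h^2+\omega^{\mathsf T}M\omega)^{-\alpha}d\omega.$$
Deleting $\kappa^2h^2$ changes this by $O(h^2)$, and the resulting total variances define $v(M)$. For $e=be'$, the integral without $\kappa^2h^2$ equals $b^{2\nu}$ times
$$\int|1-e^{i\omega\cdot e'}|^{2p}|\psi(\omega/b)|^2(\omega^{\mathsf T}M\omega)^{-\alpha}d\omega.$$
We have $1-|\psi(\omega/b)|^2\le C\min(1,|\omega|/b)$. So as $b\to\infty$, this converges in $C^1(\mathcal M)$, uniformly over the offsets, to $c(e'^{\mathsf T}Be')^\nu$ with $B=(\det M)^{-1/(2\nu)}M^{-1}$. The three limits determine $B$ smoothly, and $M=(\det B)^{1/(2\alpha)}B^{-1}$. Hence the limit map is bi-Lipschitz. Since $\mathcal M$ is convex, so is every sufficiently small $C^1$ perturbation of it. ∎

By (S2), (S3) and Lemma S2, under $P_0$ the covariance matrix of all short and long contrasts has bounded operator norm. The long contrasts at $x$ have variances $v\{M_0(x)\}+O(h)$.

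### S2. Proof of Theorem 1(a)

We construct one event for each term of the energy. In this section, distances are measured in the supremum norm and in units of $h$.

Embed $\mathcal X$ in a dyadic grid of side $2^{J_0}\in[\sqrt N,2\sqrt N)$. For $\Gamma\subset\mathcal X$, let $T(\Gamma)$ count the dyadic squares of sides $1,2,\dots,2^{J_0}$ that meet $\Gamma$. Then $T(\Gamma)\ge|\Gamma|$, and $T(\Gamma)>J_0$ if $\Gamma$ is nonempty. At most $16^t$ sets have $T(\Gamma)=t$, because listing the occupied children of each occupied square determines $\Gamma$.

Let $\Gamma_\pi$ be the set of endpoints of the cut edges of $\pi$. Then $T(\Gamma_\pi)\ge\operatorname{cut}(\pi)/2$.

*Step 1: Boundary length.* Let $V(x)$ be the sum of the squared short contrasts based within distance $2p$ of $x$. Define
$$A^{(1)}=\Big\{\sum_{x\in\Gamma}V(x)\le C_1T(\Gamma)\text{ for all }\Gamma\subset\mathcal X\Big\}.$$
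Under $P_0$, each sum is a Gaussian quadratic form with bounded operator norm and trace at most $C|\Gamma|$. Its moment generating function at a small constant is therefore at most $e^{C|\Gamma|}$. For large $C_1$, the event fails with probability at most $\sum_{t>J_0}16^te^{(C-cC_1)t}\to0$.

**Lemma S3.** For every $(\pi,\boldsymbol\theta)$, $P_{\pi,\boldsymbol\theta}(A^{(1)})\le\exp\{-cT(\Gamma_\pi)\}$.

*Proof.* We may assume $\Gamma_\pi\neq\emptyset$. Order its points so that each $x_i$ is farthest from its predecessors. Call that distance $r_i$, and set $r_1=2^{J_0}$. The $r_i$ are nonincreasing.

For $j\le J_0$, every point of an initial segment lies within distance $2^j$ of a point of that segment with $r_i\ge2^j$. Counting dyadic squares level by level gives
$$T(\{x_1,\dots,x_m\})\le9\sum_{i\le m}\log_2(2r_i)\qquad\text{for every }m.$$
Let $a_0>8p$ be a constant to be chosen. Take $m$ to be the last index with $r_m\ge a_0$, and put $H=\sum_{i\le m}\log r_i$. Since $|\Gamma_\pi|\le(2a_0+1)^2m$,
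$$T(\{x_1,\dots,x_m\})\le27H,\qquad T(\Gamma_\pi)\le C(a_0)H. \tag{S5}$$

For each $i\le m$, choose $2p$ consecutive cells of a row or column that contain a cut edge at $x_i$. The indicator of the cluster of $x_i$ is not constant on these cells. Suppose that all its $p$th differences vanished there. It would then be a polynomial of degree below $p$ that takes one value at least $p$ times, and hence constant. So some short contrast $U_i$ on these cells has coefficients whose sum over that cluster is a nonzero integer multiple of $h^{-\nu}$. Note that $U_i^2\le V(x_i)$.

Rescale a fixed smooth bump to get a function $\varphi_i$ that equals one within distance $r_i/4$ of $x_i$ and zero beyond distance $r_i/2$. Then $\|\varphi_i\|_{H^\alpha}\le C(hr_i)^{-\nu}$. This function is one at the sites of $U_i$, and zero at the sites of $U_1,\dots,U_{i-1}$.

Consider any combination $U_i-\sum_{i'<i}a_{i'}U_{i'}$, and let $\mu$ be its coefficient measure restricted to the cluster of $x_i$. By independence of the clusters and (S2), the combination has variance at least $c\|\mu\|^2$. On the other hand,
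$$h^{-\nu}\le\Big|\int\varphi_i\,d\mu\Big|\le C(hr_i)^{-\nu}\|\mu\|.$$
Thus $\operatorname{Var}(U_i\mid U_1,\dots,U_{i-1})\ge c_1r_i^{2\nu}$, where $c_1$ does not depend on $a_0$.

Bounding the joint density of the $U_i$ by its maximum gives $E\exp(-t\sum U_i^2)\le(2c_1t)^{-m/2}e^{-\nu H}$ for $t>0$. On $A^{(1)}$, (S5) gives $\sum U_i^2\le27C_1H$. Taking $t=\nu/(108C_1)$, we obtain
$$P_{\pi,\boldsymbol\theta}(A^{(1)})\le(2c_1t)^{-m/2}e^{-3\nu H/4}.$$
Since $H\ge m\log a_0$, this is at most $e^{-\nu H/2}$ for a large enough $a_0$. The second bound in (S5) completes the proof. ∎

*Step 2: Number of clusters.* Put $\gamma=\min(\nu,1)/3$. Let $A^{(2)}$ be the event that $|\bar y(x)-\bar y(x')|\le h^\gamma$ for all adjacent cells. By (S1) and (S2), these differences have $P_0$-variance at most $Ch^{3\gamma}$. Hence $P_0(A^{(2)})\to1$.

Under $P_{\pi,\boldsymbol\theta}$, every cell average has variance at least $c$, by duality with a fixed bump equal to one on $\mathcal D$. Order the clusters so that each one after the first touches an earlier one. Revealing these independent clusters in turn gives
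$$P_{\pi,\boldsymbol\theta}(A^{(2)})\le(Ch^\gamma)^{k-1}\le N^{-c(k-1)}. \tag{S6}$$

*Step 3: Local parameters.* Call a cell *inner* if its three long contrasts are defined.

**Lemma S4.** Let $\mathcal B$ be a family of disjoint nonempty sets of inner cells, and let $t\ge\max(1,|\mathcal B|)$. There is an event $A(\mathcal B,t)$ of $P_0$-probability at least $1-e^{-3t}$ with the following property. Let $Q$ be a centered Gaussian law under which the long contrasts based in $\bigcup\mathcal B$ have a covariance matrix of norm at most $C$, and have variances $v(M_B)+O(h)$ on each $B\in\mathcal B$, for some $M_B\in\mathcal M$. Then
$$Q\{A(\mathcal B,t)\}\le\exp\Big\{Ct-c\sum_{B}\sum_{x\in B}|M_B-M_0(x)|^2\Big\}.$$

*Proof.* Let $Y$ be the vector of these squared contrasts, and put $Y_0=E_0Y$. Under either law, the Hanson–Wright inequality (Rudelson and Vershynin 2013) gives
$$\Pr\{|a\cdot(Y-EY)|\ge|a|^2/4\}\le2e^{-c|a|^2}\qquad\text{if }\max_i|a_i|\le C. \tag{S7}$$

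Consider the vectors $z$ whose value on each $B$ is a constant in $|B|^{-1/2}\mathbb Z^3$, with entries bounded by $\sup|v|+1$. Put $d_z=|z-Y_0|$. Let $A(\mathcal B,t)$ be the event that
$$(z-Y_0)\cdot(Y-Y_0)\le d_z^2/2\qquad\text{whenever }d_z^2\ge C_2t.$$
We have $d_z^2\ge\sum_B|B|\,|z_B-\bar Y_{0,B}|^2$, where $\bar Y_{0,B}$ is the average of $Y_0$ over $B$. Therefore $\sum_ze^{-cd_z^2/2}\le C^{|\mathcal B|}$. By (S7), the event fails with $P_0$-probability at most $2C^{|\mathcal B|}e^{-cC_2t/2}$, which is at most $e^{-3t}$ for large $C_2$.

Given $Q$, obtain $z$ by rounding the values $v(M_B)$. Since $Nh^2=1$, we have $|z-E_QY|^2\le Ct$. By Lemma S2(iii),
$$d_z^2\ge c\sum_B\sum_{x\in B}|M_B-M_0(x)|^2-Ct.$$
If $d_z^2$ exceeds a large multiple of $t$, then $|z-E_QY|\le d_z/4$. The event then forces $(z-Y_0)\cdot(Y-E_QY)\le-d_z^2/4$, and (S7) gives the claim. Otherwise the claimed bound exceeds one, after enlarging $C$. ∎

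For $\Gamma\subset\mathcal X$, take the inner cells at distance more than $pb$ from $\Gamma$, and group them by the components of $\mathcal X\setminus\Gamma$. The resulting family $\mathcal B_\Gamma$ has at most $4|\Gamma|+1$ members. Set
$$A^{(3)}=\bigcap_\Gamma A\{\mathcal B_\Gamma,\,4T(\Gamma)+\log N\}.$$
It fails with $P_0$-probability at most $N^{-3}\sum_{t\ge0}16^te^{-12t}\to0$.

For $\Gamma=\Gamma_\pi$, each $B$ lies in one cluster, together with all cells used by its contrasts. By Lemma S2, Lemma S4 therefore applies to $P_{\pi,\boldsymbol\theta}$.

At most $C|\Gamma_\pi|$ cells lie within distance $2pb$ of $\Gamma_\pi$. Every other cell is within distance $pb$ of a cell of $\bigcup\mathcal B_\Gamma$ in the same cluster. Since $M_0$ is Lipschitz,
$$N\operatorname{err}^2\le C\sum_B\sum_{x\in B}|M_B-M_0(x)|^2+C|\Gamma_\pi|+C.$$
Consequently,
$$P_{\pi,\boldsymbol\theta}(A^{(3)})\le N^C\exp\{CT(\Gamma_\pi)-cN\operatorname{err}^2\}. \tag{S8}$$

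Let $A_N=A^{(1)}\cap A^{(2)}\cap A^{(3)}$. Its probability under $P_{\pi,\boldsymbol\theta}$ is at most any weighted geometric mean of the bounds in Lemma S3, (S6) and (S8). Give (S8) a sufficiently small constant weight, and give the other two equal weights. This proves Theorem 1(a). ∎

### S3. Proof of Theorem 1(b)

We use the following form of the optimality of principal components. If a random vector has mean squared distance at most $\epsilon$ from a fixed subspace of dimension $d$, then its covariance eigenvalues after the $d$th sum to at most $\epsilon$.

**Lemma S5.** For any set $S$ of cells and any $\theta=(M,\kappa)\in\Theta$, the true and stationary laws of the data on $S$ satisfy
$$\operatorname{KL}(P_0^S\|P_\theta^S)\le C\sum_{x\in S}|M-M_0(x)|^2+C\log N.$$

*Proof.* On measures supported by the sites of $S$, use the squared norm $\|\mu\|^2+\tau^2\sum_s\mu(\{s\})^2$. Let $(\mu_a)$ be an orthonormal basis. By (S2), both data covariance forms are comparable to this squared norm. The Gaussian KL formula and (S3) give
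$$\operatorname{KL}\le C\sum_{a,a'}\{(K_0-K_\theta)(\mu_a,\mu_{a'})\}^2\le C\sum_a\Big(\sum_l\|g_l\mu_a\|^2+\|\mu_a\|_-^2\Big). \tag{S9}$$

Let $K$ be the covariance matrix of $Z$ at these sites, and put $L=K(K+\tau^2I)^{-1}$. For any function $\varphi$,
$$\sum_a(\varphi\mu_a,\mu_a)=\sum_s\varphi(s)L_{ss}. \tag{S10}$$
We claim that the nonnegative numbers $L_{ss}$ sum to at most $C$ over each cell. In case (a) of Assumption SD this holds because $L=I$.

In case (b), write $L=I-\tau^2(K+\tau^2I)^{-1}$. A principal block of an inverse dominates the inverse of that block. So the sum over cell $x$ is at most $\operatorname{tr}\{K_x(K_x+\tau^2I)^{-1}\}$, where $K_x$ is the block of that cell.

In the spectral representation of $Z$, replace $e^{i\xi\cdot(s-x)}$ by its Taylor polynomial of degree $p-1$ when $|\xi|\le1/h$, and by zero otherwise. By (S1), this approximates $Z$ on the cell by a polynomial with mean squared error at most $Ch^{2\nu}$. The eigenvalues of $K_x$ after the first $p^2$ therefore sum to at most $Cqh^{2\nu}\le C\tau^2$. This proves the claim.

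We next show that
$$\sum_a\|\mu_a\|^2\le CN,\qquad \sum_a\|\mu_a\|_-^2\le C\log N. \tag{S11}$$
The first bound follows from (S10) and the claim. For the second, take a smooth compactly supported $\chi$ equal to one on $\mathcal D$. Duality gives
$$\sum_a|\hat\mu_a(\xi)|^2\le C\|\chi(s)e^{i\xi\cdot s}\|_{H^\alpha}^2\le C\langle\xi\rangle^{2\alpha}.$$
So the frequencies $|\xi|\le\sqrt N$ contribute at most $C\log N$. The others contribute at most $N^{-1}\sum_a\|\mu_a\|^2\le C$.

Finally, insert (S4) into (S9), and apply (S10) with $\varphi=g_l^2$ together with (S11). The lemma follows because $g_l$ varies by at most $Ch$ within a cell. ∎

**Lemma S6 (Area law).** Suppose that $S$ and $\mathcal X\setminus S$ are both connected and are joined by $P\ge1$ edges. Under $P_0$, the mutual information between the data on the two sides is at most $C(P+\log N)$.

*Proof.* By planar duality, the common boundary of the two sides is a connected curve of length $Ph$. Let $J\ge0$ be the least integer with $2^J\ge\min(P,\sqrt N)$.

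*Decomposition by scale.* Following Bauerschmidt (2013), choose an even Schwartz function $\phi\ge0$ with Fourier transform supported in $[-1,1]$, normalized so that
$$\langle\xi\rangle^{-2\alpha}=\int_0^\infty t^{2\alpha-1}\phi(t\langle\xi\rangle)\,dt.$$
Since $\phi$ is even, $\phi(t\langle\xi\rangle)$ is an entire function of $\xi$ of exponential type at most $t$. By the Paley–Wiener theorem, it is the spectral density of a field whose covariance vanishes beyond distance $t$.

Write $Z=Z_0+\dots+Z_J+Z_\infty$, with independent terms corresponding to $t\in(0,h]$, to $t\in(2^{j-1}h,2^jh]$ for $1\le j\le J$, and to $t>2^Jh$. For $r\ge0$ we have $\int|\xi|^{2r}\phi(t\langle\xi\rangle)d\xi\le Ct^{-2r-2}$. When $r=0$ and $t\le1$, there is a matching lower bound.

Hence $Z_j$ has variance at most $C(2^jh)^{2\nu}$. For $1\le j\le J$, its derivatives of order $r>\nu$ have variance at most $C(2^jh)^{2\nu-2r}$. This derivative bound also holds for $Z_\infty$, with $j=J$.

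In case (a) of Assumption SD, remove from $Z_0$ the part $t\le c_0h$, for a small constant $c_0$. Its values at the deformed sites are independent with variance of order $h^{2\nu}$, and we treat it as noise. In both cases, then, the data contain independent noise of variance at least $cqh^{2\nu}$ per site.

Split this noise into independent parts with variances at least $\epsilon_j=c2^{-j}qh^{2\nu}$ for $j\le J$, and at least $\epsilon_\infty=\epsilon_J$. Add one part to each $\sigma\,Z_j\circ F$ to form $y_j$. The $y_j$ are independent and sum to $y$. By data processing, the mutual information is at most $\sum_jI_j$, where $I_j$ is the mutual information between the two sides for $y_j$.

For a set $B$ of sites, put
$$D_j(B)=\log\det\{I+\epsilon_j^{-1}\operatorname{Cov}(\sigma\,Z_j\circ F\text{ on }B)\}.$$
This is increasing and subadditive in $B$. Suppose that $B$ lies on one side, and that $y_j$ on the rest of that side is independent of $y_j$ on the other side. The chain rule then bounds $I_j$ by the entropy of $y_j$ on $B$ minus the entropy of its noise on $B$. Thus
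$$I_j\le D_j(B)/2. \tag{S12}$$

*One square.* A square $Q$ of side $2^jh$ contains at most $Cq4^j$ sites. For $j=0$, the trace bound gives $D_0(Q)\le C$.

For $1\le j\le J$, fix an integer $r\ge8\nu+12$. Cover $F(Q)$ by $Cm^2$ squares of side $2^jh/m$, and expand $Z_j$ to degree $r-1$ on each. The eigenvalues of the scaled covariance matrix in $D_j(Q)$, after the first $Cm^2$, then sum to at most
$$C\epsilon_j^{-1}q4^j(2^jh)^{2\nu}m^{-2r}\le C2^{(2\nu+3)j}m^{-2r}. \tag{S13}$$
For $m=\lceil2^{j/8}\rceil$, this is at most $C$. Every eigenvalue is at most the trace, which is at most $C2^{(2\nu+3)j}$. Therefore $D_j(Q)\le C(1+j)2^{j/4}$.

The bound (S13) also holds for $Z_\infty$, with $j=J$. Taking $m=1$ shows that all but $C$ of its eigenvalues are at most $C2^{(2\nu+3)J}$. The remaining ones are at most the trace, which is at most $N^C$. Taking also $m=\lceil2^{J/8}\rceil$, we get $D_\infty(Q)\le C(1+J)2^{J/4}+C\log N$ for squares of side $2^Jh$.

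*Summation.* For $j\le J$, apply (S12) to the sites of $S$ within distance $C2^jh$ of the boundary curve. Since $2^j\le2P$, these sites are covered by $CP2^{-j}$ squares of side $2^jh$. Hence
$$\sum_{j\le J}I_j\le CP\sum_{j\ge0}(1+j)2^{-3j/4}\le CP.$$

For the last term, note that one whole side lies in a square of side $2^Jh$. This is clear if $P\ge\sqrt N$. Otherwise the curve lies in an axis-parallel square of side $Ph<1$. The complement of that square in $\mathcal D$ is connected, so it belongs to one side, and the other side lies in the square. Applying (S12) to the enclosed side gives $I_\infty\le C(P+\log N)$. ∎

To prove Theorem 1(b), order the clusters of a contiguous $\pi$ so that each union $S_{<j}=S_1\cup\dots\cup S_{j-1}$ is connected. Writing $I$ for mutual information under $P_0$,
$$\operatorname{KL}(P_0\|P_{\pi,\boldsymbol\theta})=\sum_{j\ge2}I\{y(S_j);y(S_{<j})\}+\sum_j\operatorname{KL}(P_0^{S_j}\|P_{\theta_j}^{S_j}).$$
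Let $S$ be the component of $\mathcal X\setminus S_j$ containing $S_{<j}$. Its complement is connected and contains $S_j$, and every edge leaving $S$ ends in $S_j$. By Lemma S6, the $j$th mutual information is at most $C(P_j+\log N)$, where $P_j$ counts the edges leaving $S_j$. Since $\sum_jP_j=2\operatorname{cut}(\pi)$, Lemma S5 completes the proof. ∎

### S4. Proofs of Theorem 2, Proposition 1 and Theorem 3

*Proof of Theorem 2.* We may assume that $R_N$ is finite. Let $(\pi',\boldsymbol\theta')$ attain it, with $k'$ clusters, so that $k'\log N\le R_N$. Condition the prior on $\pi=\pi'$ and $\max_j|\theta_j-\theta_j'|\le h$, and call the result $\Pi'$. By Assumption P1 and the convexity of $\Theta$, the conditioning event has prior mass at least $e^{-CR_N}$. On that event, $\mathcal E\le CR_N$.

Write lowercase $p$ with a subscript for densities. By Jensen's inequality,
$$\log(p_\Pi/p_0)\ge-CR_N-X,\qquad X=\int\log(p_0/p_{\pi,\boldsymbol\theta})\,d\Pi'.$$
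Theorem 1(b) gives $E_0X\le CR_N$. In particular,
$$\operatorname{KL}(P_0\|P_\Pi)\le CR_N. \tag{S14}$$

Let $\lambda_i$ be the eigenvalues of the true data covariance relative to that of $P_{\pi',\boldsymbol\theta}$. The Cauchy–Schwarz inequality over clusters and (S2) give $\lambda_i\le Ck'$. Since $(\lambda-1)^2\le2\max(1,\lambda)(\lambda-1-\log\lambda)$, on the support of $\Pi'$ we have
$$\operatorname{Var}_0\log(p_0/p_{\pi',\boldsymbol\theta})=\tfrac12\sum_i(\lambda_i-1)^2\le Ck'R_N\le CR_N^2/\log N.$$
The same bound holds for $\operatorname{Var}_0X$. By Chebyshev's inequality, $p_\Pi/p_0\ge e^{-CR_N}$ with probability tending to one. Theorem 1(a) now gives
$$E_0\Pi(\mathcal E>C'R_N\mid y)\le o(1)+e^{CR_N}\int_{\mathcal E>C'R_N}P_{\pi,\boldsymbol\theta}(A_N)\,d\Pi\le o(1)+N^Ce^{(C-cC')R_N}.$$
This tends to zero for large $C'$, because $R_N\ge\log N$. ∎

*Proof of Proposition 1.* For $m=1$, use $\Pi(k=1)\ge1/N$. For $m\ge2$, take nearly equal rectangles. Require weights above $1/2$ on the edges between rectangles, and below $1/2$ on the edges joining two border cells of the same rectangle. This event has probability at least $2^{-Cm\sqrt N}$.

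A path in the minimum spanning tree minimizes the largest weight among all paths with the same endpoints. On our event, the tree path between two border cells of a rectangle therefore stays inside that rectangle. It follows that no tree path leaves a rectangle and returns to it. So each rectangle spans a subtree, and exactly $m^2-1$ tree edges join different rectangles.

The probability of drawing $k=m^2$ and deleting exactly those edges is at least $(\rho/N)^{m^2}$. Since $m^2\log N\le Cm\sqrt N$, Assumption P2 follows. ∎

*Proof of Theorem 3.* We first show that every $(\pi,\boldsymbol\theta)$ satisfies
$$N\operatorname{err}^2\ge\frac{cN\delta^2}{\min\{1+\operatorname{len}(\pi),\,k\}^2}-C. \tag{S15}$$
The square in Assumption T2 contains $m_0\asymp\sqrt N$ lines of $m_0$ cells, running in the direction of the stated derivative. Group the cells of each line by cluster. The total number of groups is $G\le\min\{m_0+\operatorname{cut}(\pi),\,m_0k\}$.

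Along a line, the chosen entry of $M_0$ is monotone, with increments at least $c\delta h$ in size. A group of $a$ cells therefore contributes at least $c\delta^2h^2(a^3-a)$ to $N\operatorname{err}^2$. The group sizes sum to $m_0^2$, so their cubes sum to at least $m_0^6/G^2$. This proves (S15).

Next, evaluate $M_0$ at one cell of each rectangle of $\pi_m$. By Assumptions T2 and P2,
$$R_N\le C\{N\delta^2/m^2+(m-1)\sqrt N+m^2\log N\}. \tag{S16}$$

For part (a), note that $m_N\to\infty$ and
$$N\delta^2/m_N^2=m_N\sqrt N=(N\delta)^{2/3}.$$
Taking $m=\lceil m_N\rceil$ in (S16) gives $R_N\le C(N\delta)^{2/3}$. Theorem 2 then yields $\operatorname{err}\le C\delta/m_N$ and $\operatorname{len}(\pi)\le Cm_N$. Substituting the length bound into (S15) gives $\operatorname{err}\ge c\delta/m_N$. Substituting the error bound gives $\min\{\operatorname{len}(\pi),k\}\ge cm_N$.

By the isoperimetric inequality for the grid, a set of $a\le N/2$ cells has at least $c\sqrt a$ boundary edges. So the clusters of size at most $a$ together contain at most $C\sqrt a\operatorname{cut}(\pi)$ cells. For $a=c\eta^2N/m_N^2$ this is at most $\eta N$, and there are at most $N/a$ larger clusters.

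Treating $\operatorname{len}(\pi)\ge m_N$ and $\operatorname{len}(\pi)<m_N$ separately, (S15) gives $\min\mathcal E\ge c(N\delta)^{2/3}$. The two bounds on the divergence follow from (2) and (S14).

For part (b), take $m=1$ in (S16), so that $R_N\le CN\delta^2$. Theorem 2 gives $\operatorname{err}\le C\delta$ and $\operatorname{len}(\pi)\le C\delta^2\sqrt N$. Then (S15) gives $\operatorname{err}\ge c\delta$. Since $\operatorname{cut}(\pi)=o(\sqrt N)$, some row and some column contain no cut edge. All such rows and columns belong to one cluster, which therefore omits at most $\operatorname{cut}(\pi)^2=o(N)$ cells. ∎

### S5. Proof of Theorem 4

Put $t=m_*^2\log N$, so that $t\asymp N/m_*^2\asymp(N\log N)^{1/2}$.

*The prior.* Every contiguous partition of the tiles has prior probability at least $e^{-Cm_*^2}$. To see this, require weights below $1/2$ within clusters and above $1/2$ between them. Then draw the right $k$, and the right subset among at most $2^{9m_*^2}$ subsets of tree edges.

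Since $m_*^2\le\sqrt N$, rectangles made of tiles verify Assumption P2 for $m\ge2$. For $m=1$, use $\Pi_*(k=1)\ge1/(9m_*^2)$. Assumption P1 is immediate.

*The covariance.* Model (3) has covariance form
$$\widetilde K_{\theta(\cdot)}(\mu,\mu)=\int|(G_{\theta(u)}*\mu)(u)|^2du+\|\mu\|_-^2.$$
For $\mu$ supported by the sites, define
$$\Phi_\mu(u)^2=\sum_{|\gamma|\le4}\int_\Theta|(\partial_\theta^\gamma G_\theta*\mu)(u)|^2d\theta.$$
By Sobolev embedding on the convex body $\Theta\subset\mathbb R^4$, for almost every $u$, both the supremum and the Lipschitz constant of $\theta\mapsto(G_\theta*\mu)(u)$ are at most $C\Phi_\mu(u)$. Each $\partial_\theta^\gamma f_\theta^{1/2}$ has order $-\alpha$, so $\|\Phi_\mu\|_{L^2}\le C\|\mu\|$. Hence
$$\widetilde K_{\theta(\cdot)}(\mu,\mu)\le C\|\mu\|^2,\qquad |(\widetilde K_{\theta(\cdot)}-\widetilde K_{\theta'(\cdot)})(\mu,\mu')|\le C\|\theta-\theta'\|_\infty\|\mu\|\|\mu'\|. \tag{S17}$$

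*The marginal likelihood.* Take a smooth cutoff $0\le\chi\le1$ that is supported in $\mathcal D^+$ and equals one near $\mathcal D$. Set $\theta^\circ(u)=(\chi(u)M_0(u)+\{1-\chi(u)\}I,\,1)$.

The map $\mu\mapsto(G_{\theta^\circ(u)}*\mu)(u)$ is a pseudodifferential operator of order $-\alpha$. By the rules for composition and adjoints, $\widetilde K_{\theta^\circ}$ has symbol $f_{\theta^\circ(s)}$ modulo order $-2\alpha-1$. Near $\mathcal D$ this is also the symbol of $K_0$, so
$$|(\widetilde K_{\theta^\circ}-K_0)(\mu,\mu')|\le C\|\mu\|_-\|\mu'\|.$$
Thus $\widetilde K_{\theta^\circ}(\mu,\mu)\ge c\|\mu\|^2-C\|\mu\|_-^2$. It is also at least $\|\mu\|_-^2$, and hence at least $c\|\mu\|^2$.

Now let $\|\theta-\theta^\circ\|_\infty\le C/m_*$. By (S17), $\widetilde K_{\theta(\cdot)}(\mu,\mu)\asymp\|\mu\|^2$ and
$$|(\widetilde K_{\theta(\cdot)}-K_0)(\mu,\mu')|\le C(\|\mu\|/m_*+\|\mu\|_-)\|\mu'\|.$$
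As in (S9), and using (S11), the KL divergence from $P_0$ to this model is at most $C(N/m_*^2+\log N)\le Ct$. The relative eigenvalues are bounded, so the log likelihood ratio also has variance at most $Ct$.

The partition into single tiles shows that these parameters have prior mass at least $e^{-Ct}$. By the Jensen and Chebyshev steps in the proof of Theorem 2, the divergence from $P_0$ to the marginal law is at most $Ct$. Moreover, the marginal likelihood ratio is at least $e^{-Ct}$ with probability tending to one.

*The test.* For each tile in $\mathcal D$, let $B$ consist of the cells whose centers lie in the concentric square of half the side. Let $\mathcal B$ be the family of these sets, and let $\theta_B=(M_B,\kappa_B)$ be the parameter of the tile. For a long contrast $\mu=\mu_{x,e}$ with $x\in B$,
$$|(\widetilde K_{\theta(\cdot)}-K_{\theta_B})(\mu,\mu)|\le\|\mu\|_-^2+C\int_{|u-x|\ge1/(4m_*)}\Phi_\mu^2\,du\le Ch^2+Cm_*^2\int|u-x|^2\Phi_\mu^2\,du.$$
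For a kernel $G(z)$ and a coordinate $i$,
$$(u-x)_i(G*\mu)=(z_iG)*\mu+G*\{(s-x)_i\mu\}.$$
Multiplication by $z_i$ lowers the order of the Fourier transform by one. By Lemma S2(ii), the last integral is therefore at most $Ch^2$. The variance error is thus $O(m_*^2h^2)=O(h)$.

Together with (S17) and Lemma S2, this verifies the hypotheses of Lemma S4 for every law $Q$ in model (3). Each $B$ contains a fixed fraction of the cells in its tile, and $M_0$ is Lipschitz. Hence
$$N\operatorname{err}^2\le C\sum_B\sum_{x\in B}|M_B-M_0(x)|^2+CN/m_*^2,$$
and so $Q\{A(\mathcal B,t)\}\le\exp(Ct-cN\operatorname{err}^2)$. The last step in the proof of Theorem 2 now gives $N\operatorname{err}^2\le Ct$ with high posterior probability. ∎
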